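\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large Subsampling Spectral Clustering for Arbitrary Networks:\\[4pt]
Relative Accuracy at the Optimal Subsample Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Subsampling spectral clustering replaces the adjacency matrix of a network by a few of its columns, normalized by their own row and column sums. Its existing theory assumes a block model. We ask how many columns are needed when nothing is assumed about the network or its eigengap. We prove that every network with $N$ nodes and minimum degree $d$ has a weighted subsample of $O\{N\log d/(d\eps^2)\}$ nodes that preserves the degrees and the two-step Laplacian within a factor $1\pm\eps$. This size is optimal for $\eps\ge d^{-1/2+\gamma}$, for any fixed $\gamma>0$. The subsample reproduces $1-\sigma^2$ with relative error $O(\eps)$ for every singular value $\sigma$ of the normalized adjacency matrix, however close $\sigma$ is to one. It also reproduces the spectral embedding whenever the relative eigengap is bounded below. If rows are subsampled as well, $O\{N\log(1/\eps)/(d\eps^2)\}$ rows and columns preserve all singular values in the same sense. For dense networks, this size does not depend on $N$. The proofs rest on an analogue of Foster's resistance theorem for neighborhoods and on a strengthening of the Batson--Spielman--Srivastava theorem for matrices of high rank.
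\end{abstract}

\section{INTRODUCTION}

Spectral clustering finds communities by embedding the nodes of a network with the leading singular vectors of its normalized adjacency matrix $L$. For a large network, one would like to obtain the same embedding from a much smaller matrix. Deng et al.\ (2021) proposed subsampling spectral clustering (SSC) for this purpose. The method selects $n$ of the $N$ nodes, keeps the corresponding $N\times n$ sub-adjacency matrix, and normalizes it by its own row and column sums to obtain a matrix $L^s$. They analyze it under the stochastic block model (SBM) and its degree-corrected extension.

Their data analyses suggest a different question. On a social network, they judge SSC by its agreement with spectral clustering of the entire network. They also compare the two methods on a nearest-neighbor graph of images, which is not generated by a block model. \emph{Does every network contain a small set of nodes on which SSC reproduces spectral clustering?} The difficulty is that the informative singular values can be extremely close to one. This happens in nearest-neighbor graphs and in networks whose communities are joined by few edges. The information then lies in the small numbers $1-\sigma_k^2$, which must be preserved with \emph{relative} error.

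Existing guarantees for column sampling are of two kinds. The first kind assumes a model. Yun et al.\ (2014) determine the order of the number of columns needed under the SBM. Qing (2026) proves a Davis--Kahan bound for column sampling and applies it to the SBM, and Shen and Wu (2020) study landmarks on a manifold. The second kind is model-free but additive. Up to a logarithmic factor, $\|L\|_F^2/\delta^2$ columns approximate $LL^\top$ within $\delta$ in operator norm (Rudelson and Vershynin, 2007), and the logarithm can be removed (Cohen et al., 2016). To control the embedding, $\delta$ must be smaller than the absolute eigengap, and the required size can then exceed $N$.

Relative error is the subject of spectral sparsification, which selects edges rather than nodes (Spielman and Srivastava, 2011; Batson et al., 2012). Its extension to sums of positive semidefinite matrices keeps $O(N/\eps^2)$ summands (de Carli Silva et al., 2016). This says nothing about our problem, which has only $N$ summands. Basu et al.\ (2025) give instance-specific bounds for such sums, in terms of a connectivity parameter and two logarithmic factors. Coarsening methods reduce the number of nodes with relative guarantees on a prescribed subspace (Li and Schild, 2018; Loukas, 2019), but they contract nodes and do not return a submatrix of the adjacency matrix.

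In this paper, we answer the question affirmatively, provided that the selected nodes may carry weights. For minimum degree $d$, the optimal subsample size is of order
\[
\frac{N\log d}{d\,\eps^2},
\]
with no dependence on the eigengap. Two results lead to this bound. The first says that the leverages of the $N$ neighborhoods sum to less than $2N/d$. The second says that a decomposition of the $p\times p$ identity into positive semidefinite matrices whose norms sum to $r$ can be sparsified to $O\{r\eps^{-2}\log(e+p/r)\}$ terms. To our knowledge, both are new. We also give a fast sampling algorithm, and a multi-step scheme that removes the factor $\log d$ when only the singular values are required.

Section 2 introduces weighted subsamples and the algorithm. Section 3 states the theoretical results, Section 4 works out two examples, and Section 5 concludes. The proofs are collected in the Appendices.

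\section{SUBSAMPLING SPECTRAL CLUSTERING FOR ARBITRARY NETWORKS}

\subsection{The Weighted Sub-Adjacency Matrix}

Let $A\in[0,\infty)^{N\times N'}$ have columns $a_j$, row sums $d_i>0$, and column sums $c_j>0$. The main case is a \emph{simple network}, for which $N'=N$ and $A$ is symmetric and binary with zero diagonal. The general case covers weighted, directed, and bipartite networks, and is needed in Section 3.3. Put
\[
D=\diag(d_i),\qquad L=D^{-1/2}A\,\diag(c_j)^{-1/2}.
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L$, padded with zeros, and set $\mu_k=\mu_k(A)=1-\sigma_k^2$. We write $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $H^+$ for the pseudoinverse of $H$. Throughout, $0<\eps\le1/2$.

A \emph{subsample} is a vector $w\in[0,\infty)^{N'}$. Its size $n$ is the cardinality of its support $\mathcal S$. Its sub-adjacency matrix is $A^s=(w_ja_j)_{j\in\mathcal S}$. As in Deng et al.\ (2021), we normalize $A^s$ by its own row and column sums:
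\[
L^s=D_w^{-1/2}A^s\,\diag(w_jc_j)_{j\in\mathcal S}^{-1/2},\qquad D_w=\sum_jw_j\diag(a_j).
\]
Equal weights cancel in this formula, and $L^s$ is then exactly their matrix.

Define $Q_j=\diag(a_j)-a_ja_j^\top/c_j$. For $f\in\mathbb R^N$,
\[
f^\top Q_jf=\sum_iA_{ij}\big(f_i-a_j^\top f/c_j\big)^2,
\]
so $Q_j\succeq0$ measures the variation of $f$ over the neighborhood of node $j$. Put $Q=\sum_jQ_j$ and $Q_w=\sum_jw_jQ_j$. For a symmetric network, $Q=D-AD^{-1}A$ is the two-step Laplacian. Its decomposition into neighborhoods is also used by Peng and Spielman (2014). Direct multiplication gives
\begin{equation}\label{eq:H}
H:=I-LL^\top=D^{-1/2}QD^{-1/2},\qquad I-L^s(L^s)^\top=D_w^{-1/2}Q_wD_w^{-1/2}.
\end{equation}
Hence $0\preceq H\preceq I$, and $H$ has eigenvalues $\mu_1\le\cdots\le\mu_N$. Since $Q$ annihilates constant vectors, $\mu_1=0$.

\begin{definition}[\textbf{Faithful subsample}]
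A subsample $w$ is $\eps$-faithful if
\begin{equation}\label{eq:faithful}
(1-\eps)Q\preceq Q_w\preceq(1+\eps)Q\quad\text{and}\quad(1-\eps)D\preceq D_w\preceq(1+\eps)D.
\end{equation}
\end{definition}

\subsection{Node Scores and the Weighted SSC Algorithm}

Let $H_j=D^{-1/2}Q_jD^{-1/2}$. We attach two nonnegative scores to node $j$, and one parameter to the network:
\[
\alpha_j=\max_i\frac{A_{ij}}{d_i},\qquad\beta_j=\tr\{H_j(I-H)H^+\},\qquad\kappa=\kappa(A)=\sum_j\alpha_j .
\]
The score $\alpha_j$ is large when $j$ has a neighbor of low degree. The score $\beta_j$ is large when the neighborhood of $j$ straddles a bottleneck. We always have $\kappa\ge\sum_jA_{1j}/d_1=1$. For a simple network with minimum degree at least $d$, we have $\kappa\le N/d$.

The following algorithm estimates the scores by random probing, in the manner of Spielman and Srivastava (2011), and samples nodes accordingly.

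\medskip
\noindent\textbf{Algorithm 1 (Weighted SSC).} \emph{Input:} a symmetric $A$, the number of clusters $K$, and $\eps$.
\begin{enumerate}
\item Repeat independently $T=\lceil48\log(2N)\rceil$ times: draw $\zeta\sim\mathcal N(0,Q)$, solve $Qy=\zeta$, and set $f=D^{-1}Ay$. Let $\widehat\beta_j$ be the average of the $T$ values of $f^\top Q_jf$.
\item Set $t_j=\alpha_j+2\widehat\beta_j$, $t_*=\sum_jt_j$, and $n_*=\lceil6t_*\eps^{-2}\log(3N)\rceil$.
\item Draw $n_*$ nodes independently with probabilities $t_j/t_*$. Starting from $w=0$, add $t_*/(n_*t_j)$ to $w_j$ each time $j$ is drawn.
\item Apply k-means to the rows of the matrix $\widehat U$ of the $K$ leading left singular vectors of $L^s$.
\end{enumerate}

\subsection{Computational Complexity of the Algorithm}

\begin{proposition}[\textbf{Cost of the scores}]
If $A$ has $E$ nonzero entries, Steps 1 and 2 require $O(E\log N)$ operations and the solution of $O(\log N)$ Laplacian systems with $O(E)$ nonzero entries.
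\end{proposition}

\noindent To see this, let $v_j$ be the unit vector with entries $(A_{ij}/d_j)^{1/2}$. Then $Q_j=R_jR_j^\top$ for $R_j=\diag(a_j)^{1/2}(I-v_jv_j^\top)$. Hence $\zeta=\sum_jR_j\xi_j$, with independent standard normal vectors $\xi_j$, can be drawn in $O(E)$ operations. All the values $f^\top Q_jf$ together also cost $O(E)$. Finally, $Qy=\zeta$ is obtained by eliminating $y'$ from the Laplacian system $Dy-Ay'=\zeta$, $Dy'-Ay=0$.

Such systems can be solved to high accuracy in nearly linear time (Spielman and Teng, 2014). Our analysis treats the solutions as exact. Note that Algorithm 1 reads the entire network, so its saving is in the size of the matrix that is kept and decomposed. Example 2 shows that simple random sampling cannot replace it in general.

\section{THEORETICAL PROPERTIES OF WEIGHTED SSC}

We first determine the size of the smallest faithful subsample. We then show that SSC on a faithful subsample agrees with spectral clustering. Lastly, we subsample rows and columns in turn.

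\subsection{Total Leverage and Required Subsample Size}

The \emph{leverage} of node $j$ is $\tau_j=\min\{t\ge0:Q_j\preceq tQ\}$. It is the largest share of the total variation of a vector that can fall on the neighborhood of $j$.

\begin{theorem}[\textbf{Total leverage}]\label{thm:foster}
For every $A$, we have $\tau_j\le\alpha_j+\beta_j$ and $\sum_j\beta_j\le\kappa-1$. Consequently,
\[
\sum_j\tau_j\le2\kappa-1 .
\]
\end{theorem}

\noindent The proof is in Appendix B.1. Odd cycles attain equality, with $\tau_j=1-1/N$ and $\kappa=N/2$. The theorem is a neighborhood version of Foster's (1949) theorem, by which the edge leverages of a connected graph sum to $N-1$. The usual trace argument would again give only $N-1$ here. We gain the factor $d$ by splitting $H^+$ into a local part, bounded in norm, and a remainder, bounded in trace. For single effective resistances, a related separation of the local term $1/d_i+1/d_j$ appears in von Luxburg et al.\ (2014) and Nachmias and Peres (2022).

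Independent sampling by leverage loses a factor $\log N$. The next result, which is not specific to networks, reduces this loss.

\begin{theorem}[\textbf{Sparse sums of matrices}]\label{thm:psd}
Let $M_j$ be finitely many positive semidefinite $p\times p$ matrices with $\sum_jM_j=I$ and $\sum_j\|M_j\|\le r$. Then there are weights $w_j\ge0$, at most
\[
\big\lceil1125\,r\,\eps^{-2}\log(e+p/r)\big\rceil
\]
of them nonzero, such that $\|\sum_jw_jM_j-I\|\le\eps$.
\end{theorem}

\noindent The proof, in Appendix B.2, is a greedy construction. One may always take $r=p$, which recovers the $O(p/\eps^2)$ bound of Batson et al.\ (2012) and de Carli Silva et al.\ (2016). The matrix Chernoff inequality gives $O(r\eps^{-2}\log p)$. Theorem \ref{thm:psd} improves on both when $p/r\to\infty$ and $p/r=p^{o(1)}$. We follow the barrier method of Batson et al.\ (2012), in the randomized form of Lee and Sun (2018). The new ingredient is a potential that behaves like $1/x$ near the barrier and decays exponentially away from it.

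\begin{theorem}[\textbf{Optimal subsample size}]\label{thm:size}
Let $C_0=2251$.
\begin{enumerate}
\item[(i)] For every $A$ and every $\bar\kappa\ge\kappa(A)$, there is an $\eps$-faithful subsample with
\[
n\le C_0\,\bar\kappa\,\eps^{-2}\log(e+N/\bar\kappa)\quad\text{and}\quad\kappa(A^s)\le\frac{1+\eps}{1-\eps}\,\kappa(A).
\]
In particular, $n\le C_0N\log(e+d)/(d\eps^2)$ suffices for every simple network with minimum degree at least $d$.
\item[(ii)] For each $\gamma\in(0,1/2)$ there is $d_\gamma$ with the following property. If $d\ge d_\gamma$ is an integer, $N\ge18d$, and $\eps\ge d^{-1/2+\gamma}$, then there is a connected simple network with $N$ nodes and minimum degree at least $d$ on which every subsample satisfying the first condition in \eqref{eq:faithful} has
\[
n\ge\frac{\gamma}{2592}\cdot\frac{N\log d}{d\,\eps^2}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix B.3. We make two comments. First, the upper bound involves no model, eigengap, number of communities, or balance condition. For density $1/\log N$, Deng et al.\ (2021) use order $(\log N)^3$ uniformly sampled nodes under a block model. For fixed $\eps$, order $(\log N)^2$ weighted nodes suffice for every network with minimum degree of order $N/\log N$. Second, the lower bound uses only the diagonal of $Q_w$, through a random construction in the spirit of Klein and Young (2015). Thus, in the worst case, preserving the whole two-step Laplacian costs only a constant factor more than preserving the degrees.

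\subsection{Agreement with Spectral Clustering}

Let $U$ and $\widehat U$ contain the $K$ leading left singular vectors of $L$ and $L^s$, where $K<N$.

\begin{proposition}[\textbf{Singular values and singular vectors}]\label{prop:vec}
Let $w$ be $\eps$-faithful. Then, for all $k\ge1$,
\begin{equation}\label{eq:values}
\frac{1-\eps}{1+\eps}\,\mu_k(A)\le\mu_k(A^s)\le\frac{1+\eps}{1-\eps}\,\mu_k(A).
\end{equation}
If $\mu_K<\mu_{K+1}$ and $g=1-\mu_K/\mu_{K+1}$, there is an orthogonal $K\times K$ matrix $\mathcal O$ with
\[
\|\widehat U-U\mathcal O\|\le8\eps/g .
\]
\end{proposition}

\noindent The proof, in Appendix B.4, is a relative version of the Davis--Kahan argument. Only the ratio $\mu_K/\mu_{K+1}$ enters the bound. Moreover, the k-means cost of a partition is $\|(I-\Pi)U\|_F^2$, where $\Pi$ projects onto the vectors that are constant on its clusters. Hence the square roots of the costs under $U$ and $\widehat U$ differ by at most $8\sqrt K\eps/g$, for all partitions simultaneously.

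\begin{theorem}[\textbf{Random subsamples}]\label{thm:random}
Let $A$ be symmetric.
\begin{enumerate}
\item[(i)] With probability at least $1-1/N$, Algorithm 1 produces an $\eps$-faithful subsample of size at most $\lceil42\,\kappa\,\eps^{-2}\log(3N)\rceil$.
\item[(ii)] A simple random sample of $n\ge6N\eps^{-2}\log(3N)\max_j(\alpha_j+\beta_j)$ nodes, each with weight $N/n$, is $\eps$-faithful with probability at least $1-1/N$. For a vertex-transitive simple network of degree $d$, it suffices that $n\ge12N\log(3N)/(d\eps^2)$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix B.5. By Theorem \ref{thm:size}(ii), Algorithm 1 already attains the optimal order when $d$ is at least a fixed power of $N$. Part (ii) concerns the original, unweighted SSC algorithm. It shows that this algorithm has relative accuracy on every vertex-transitive network, however poorly the network is connected.

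\subsection{Multi-Step Subsampling}

The factor $\log d$ is the price of representing all $N$ rows. If only the singular values are needed, for example to choose $K$ from the eigengaps, we can subsample columns and rows alternately.

\begin{theorem}[\textbf{A submatrix with the same spectrum}]\label{thm:multi}
Let $\kappa_*=\max\{\kappa(A),\kappa(A^\top)\}$. There are sets $\mathcal I$ of rows and $\mathcal J$ of columns, each of size at most $C\kappa_*\eps^{-2}\log(1/\eps)$, and positive weights $v_i,w_j$ such that $\widetilde A=(v_iA_{ij}w_j)_{i\in\mathcal I,j\in\mathcal J}$ satisfies
\[
(1-\eps)\mu_k(A)\le\mu_k(\widetilde A)\le(1+\eps)\mu_k(A)\qquad\text{for all }k\ge1.
\]
Here $C$ is an absolute constant.
\end{theorem}

\noindent The proof is in Appendix B.6. For a simple network with minimum degree $\rho N$, the submatrix has $O\{\rho^{-1}\eps^{-2}\log(1/\eps)\}$ rows and columns, whatever the value of $N$. Earlier sampling theorems for singular values have additive error (Rudelson and Vershynin, 2007; Nikiforov, 2009). The dependence on $\kappa_*$ is optimal. Indeed, a union of disjoint cliques of size $d+1$ has $\kappa_*=N/d$ and at least $N/(d+1)$ singular values equal to one, so $\widetilde A$ must have at least that rank.

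\section{ILLUSTRATIVE EXAMPLES}

The two examples below are analytic, and we report no simulations.

\begin{example}[Effect of a small eigengap]
Place $N$ nodes evenly on a circle and join each to its $d$ nearest neighbors, where $d$ is even and $4\le d=o(N)$. The eigenvalues of $L$ are $(2/d)\sum_{s=1}^{d/2}\cos(2\pi\ell s/N)$ for $0\le\ell<N$. Hence $\mu_2=\mu_3$ is of order $(d/N)^2$, and $\mu_4/\mu_3\to4$. For $K=3$, the additive bounds of Section 1 need $\delta$ of order at most $(d/N)^2$. They then ask for at least order $(N/d)^5$ columns, which exceeds $N$ when $d=o(N^{4/5})$. In contrast, $g\to3/4$. By Theorem \ref{thm:random}(ii) and Proposition \ref{prop:vec}, unweighted SSC recovers the embedding to any fixed accuracy from $O\{(N/d)\log N\}$ random nodes.
\end{example}

\begin{example}[Necessity of scores and weights]
Join two cliques of size $N/2$ by one edge $uv$, and let $f$ be the indicator of one clique. Then $f^\top Q_jf$ vanishes unless $j\in\{u,v\}$, and takes the same positive value at $u$ and $v$. A faithful subsample therefore has $|w_u+w_v-2|\le2\eps$. A simple random sample of size $o(N)$ misses both nodes with probability tending to one. Furthermore, if all nonzero weights are equal, they are at most $3$. The condition on $D_w$ then forces $n\ge(N-2)/12$, however the nodes are chosen. With unequal weights, $O(\eps^{-2}\log N)$ nodes suffice.
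\end{example}

\section{CONCLUDING REMARKS}

We have shown that the normalized sub-adjacency matrix needs no block model. With suitable weights, order $N\log d/(d\eps^2)$ columns reproduce the spectrum of any network to relative accuracy, together with every embedding that has a relative eigengap. No smaller order gives a faithful subsample in general. We have not tried to optimize the constants, and they are too large to serve as practical sample sizes.

Three questions remain open. First, the constant in our lower bound vanishes as $\eps$ approaches $d^{-1/2}$, and we have not determined the logarithmic factor in that range. Second, the lower bound concerns \eqref{eq:faithful}. It does not exclude that the conclusions of Proposition \ref{prop:vec} alone can be reached without the factor $\log d$. Third, we do not know the optimal dependence on $\eps$ in Theorem \ref{thm:multi}.

\appendix

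\section{TECHNICAL LEMMAS}

For $x>0$, define
\[
\psi(x)=\frac{e^{-x}}{x^2},\qquad\phi(x)=\int_x^\infty\psi(t)\,dt,\qquad q(x)=1+\frac2x .
\]
For $B\succ0$, put $\Phi(B)=\tr\phi(B)$. The function $\phi$ is convex, and hence so is $\Phi$. For $x\le1$, we have $\phi(x)\ge e^{-1}\int_x^1t^{-2}dt=(1/x-1)/e$. Thus $1/x\le1+e\phi(x)$ for all $x>0$. We will use
\begin{equation}\label{eq:scalar}
q(x)\le3+6\phi(x)\quad(x>0),\qquad\phi(x)\le e^{-x}\quad(x\ge1).
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $B\succ0$, $0<\delta\le1/5$, and $0\preceq X,Y\preceq\delta\,q(B)^{-1}$. Then $B+Y-X\succ0$ and
\[
\Phi(B+Y-X)\le\Phi(B)+\tr\big\{\psi(B)\,(e^{5\delta}X-e^{-5\delta}Y)\big\}.
\]
\end{lemma}

\begin{proof}
For $0<x<y$, the inequality $1-ab^2\le(1-a)+2(1-b)$ on $[0,1]^2$ gives
\begin{equation}\label{eq:divided}
0\le\frac{\psi(x)-\psi(y)}{y-x}=\psi(x)\,\frac{1-e^{-(y-x)}(x/y)^2}{y-x}\le\psi(x)q(y).
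\end{equation}
The bound also holds for $x=y$, when the quotient is read as $-\psi'(x)=\psi(x)q(x)$.

Let $B_s=B+sX$ for $|s|\le2$. Since $q(B)^{-1}\preceq B/2$, we have $B_s\succeq(1-\delta)B\succ0$. Therefore $q(B_s)=I+2B_s^{-1}\preceq q(B)/(1-\delta)$. The hypothesis on $X$ is equivalent to $X^{1/2}q(B)X^{1/2}\preceq\delta I$. Hence
\begin{equation}\label{eq:XqX}
Xq(B_s)X\preceq\frac{\delta}{1-\delta}X .
\end{equation}
Put $h(s)=\tr\{X\psi(B_s)\}=-\frac{d}{ds}\Phi(B_s)\ge0$. Work in an orthonormal eigenbasis of $B_s$, with eigenvalues $\lambda_a$. The formula for the derivative of a matrix function (Bhatia, 1997, Section V.3) gives
\[
-h'(s)=\sum_{a,b}\frac{\psi(\lambda_a)-\psi(\lambda_b)}{\lambda_b-\lambda_a}X_{ab}^2 .
\]
By \eqref{eq:divided}, each quotient lies between $0$ and $\psi(\lambda_a)q(\lambda_b)+\psi(\lambda_b)q(\lambda_a)$. Together with \eqref{eq:XqX}, this yields
\[
|h'(s)|\le2\tr\{\psi(B_s)Xq(B_s)X\}\le\tfrac52\delta\,h(s).
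\]
Thus $e^{-5\delta}h(0)\le h(s)\le e^{5\delta}h(0)$ for $|s|\le2$. Integrating over $[-2,0]$, and then over $[0,2]$ with $Y$ in place of $X$, we obtain
\begin{align*}
\Phi(B-2X)&\le\Phi(B)+2e^{5\delta}\tr\{\psi(B)X\},\\
\Phi(B+2Y)&\le\Phi(B)-2e^{-5\delta}\tr\{\psi(B)Y\}.
\end{align*}
The matrix $B+Y-X$ is the midpoint of $B-2X\succ0$ and $B+2Y\succ0$. Convexity of $\Phi$ completes the proof.
\end{proof}

The next lemma uses the blocking argument of Montgomery-Smith (1990).

\begin{lemma}\label{lem:anti}
Let $v$ be a probability vector with at most $n$ nonzero entries, and let $h$ have independent uniform $\pm1$ entries. For $0<\theta\le1$,
\[
P(h^\top v\ge\theta)\ge\exp(-3-24n\theta^2).
\]
\end{lemma}

\begin{proof}
Let $b=\max\{1,\lfloor1/(4\theta^2)\rfloor\}\ge1/(8\theta^2)$. Split the support of $v$ into at most $1+8n\theta^2$ blocks of size at most $b$. For a block $J$, put $Z=\sum_{j\in J}h_jv_j$ and $v(J)=\sum_{j\in J}v_j$.

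If $b=1$, then $Z=v(J)$ with probability $1/2$. Otherwise, $EZ^2\ge v(J)^2/b\ge4\theta^2v(J)^2$. Since $EZ^4\le3(EZ^2)^2$, the Paley--Zygmund inequality gives $P(Z^2\ge EZ^2/4)\ge3/16$. By symmetry, in both cases $P\{Z\ge\theta v(J)\}\ge3/32>e^{-3}$. The blocks are independent, and the claim follows by multiplying these probabilities.
\end{proof}

We also use the matrix Chernoff inequality. See Tropp (2012, Theorem 1.1) for independent draws and Tropp (2011, Theorem 2.2) for sampling without replacement.

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_n$ be random $p\times p$ matrices that are independent, or are drawn uniformly without replacement from a finite family. If $0\preceq X_i\preceq RI$ and $E\sum_iX_i=I$, then
\[
P\Big(\Big\|\sum_iX_i-I\Big\|>\eps\Big)\le2p\exp\{-\eps^2/(3R)\}.
\]
\end{lemma}

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{thm:foster}}

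The matrices $H_j$ are positive semidefinite and sum to $H$, so each vanishes on the kernel of $H$. Hence
\[
\tau_j=\|(H^+)^{1/2}H_j(H^+)^{1/2}\|=\|H_j^{1/2}H^+H_j^{1/2}\|.
\]
Write $H^+=HH^++(I-H)H^+$. The first term is an orthogonal projection, and the second is positive semidefinite because $0\preceq H\preceq I$. Therefore
\[
\tau_j\le\|H_j\|+\tr\{H_j^{1/2}(I-H)H^+H_j^{1/2}\}=\|H_j\|+\beta_j .
\]
Since $Q_j\preceq\diag(a_j)\preceq\alpha_jD$, we have $\|H_j\|\le\alpha_j$. This proves the first claim. Next, because $\mu_1=0$ and $\sigma_1=1$,
\[
\sum_j\beta_j=\tr\{H(I-H)H^+\}=\sum_{k:\,\mu_k>0}\sigma_k^2\le\|L\|_F^2-1 .
\]
Finally,
\[
\|L\|_F^2=\sum_j\sum_i\frac{A_{ij}}{d_i}\cdot\frac{A_{ij}}{c_j}\le\sum_j\alpha_j=\kappa .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:psd}}

Discard any $M_j$ that is zero. Set
\[
\delta=\eps/25,\qquad\eta=\delta e^{-10\delta},\qquad R=15r,\qquad a=\log(e+p/r),
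\]
and define the barriers $u_t=a+t\eta e^{10\delta}/R$ and $l_t=-a+t\eta e^{-10\delta}/R$. We construct matrices $S_t$, each a nonnegative combination of at most $t$ of the $M_j$, such that
\begin{equation}\label{eq:invariant}
B_u:=u_tI-S_t\succ0,\qquad B_l:=S_t-l_tI\succ0,\qquad\Phi(B_u)+\Phi(B_l)\le2r .
\end{equation}
For $S_0=0$, this holds because $a\ge1$ and $p\,\phi(a)\le pe^{-a}\le r$.

Suppose that \eqref{eq:invariant} holds at time $t$. Put
\[
F=\phi(B_u)+\phi(B_l),\qquad\ell_j=3\|M_j\|+6\tr(M_jF).
\]
Then $\sum_j\ell_j\le3r+6\tr F\le R$. Let $B$ be either $B_u$ or $B_l$. By \eqref{eq:scalar}, $q(B)\preceq3I+6F$, so $\|M_j^{1/2}q(B)M_j^{1/2}\|\le\ell_j$. This is the first of the following inequalities, and the second follows by summing over $j$:
\begin{equation}\label{eq:small}
M_j\preceq\ell_j\,q(B)^{-1},\qquad I\preceq R\,q(B)^{-1}.
\end{equation}

Let $W$ equal $\eta M_j/\ell_j$ with probability $\ell_j/R$, and zero with the remaining probability. Then $EW=(\eta/R)I$. If $S_{t+1}=S_t+W$, the matrices $B_u$ and $B_l$ become
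\[
B_u+\frac{\eta e^{10\delta}}{R}I-W\qquad\text{and}\qquad B_l+W-\frac{\eta e^{-10\delta}}{R}I .
\]
By \eqref{eq:small} and $\eta e^{10\delta}=\delta$, Lemma \ref{lem:barrier} applies to both, for every value of $W$. Both therefore remain positive definite. The expected changes of their potentials are at most
\begin{align*}
\frac\eta R\big(e^{5\delta}-e^{-5\delta}e^{10\delta}\big)\tr\psi(B_u)&=0,\\
\frac\eta R\big(e^{5\delta}e^{-10\delta}-e^{-5\delta}\big)\tr\psi(B_l)&=0,
\end{align*}
respectively. Hence some value of $W$ does not increase the sum of the potentials. Choosing it preserves \eqref{eq:invariant}.

Take $n=\lceil1125\,ra/\eps^2\rceil$ and $\nu=n\eta/R$. We have $e^{10\delta}\le1+\eps/2$, $e^{-10\delta}\ge1-\eps/2$, and $\eta\ge2\eps/75$. Thus $\nu\ge2a/\eps$. Dividing $l_nI\prec S_n\prec u_nI$ by $\nu$ gives $(1-\eps)I\preceq S_n/\nu\preceq(1+\eps)I$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

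\textbf{Part (i).} Define the block-diagonal matrices
\begin{equation}\label{eq:blocks}
M_j=\big\{(H^+)^{1/2}H_j(H^+)^{1/2}\big\}\ \oplus\ \big\{D^{-1}\diag(a_j)\big\}\ \oplus\ \big\{\alpha_j/\kappa\big\},
\end{equation}
where the first block acts on the range of $H$ and the last is $1\times1$. Since $H$ is singular, their dimension is $p\le2N$. They sum to the identity. By Theorem \ref{thm:foster} and $\kappa\ge1$,
\begin{equation}\label{eq:norms}
\|M_j\|\le\alpha_j+\beta_j,\qquad\sum_j\|M_j\|\le2\kappa .
\end{equation}
Apply Theorem \ref{thm:psd} with $r=2\bar\kappa$. The resulting subsample has the stated size. The first two blocks give \eqref{eq:faithful}. The third gives $\sum_jw_j\alpha_j\le(1+\eps)\kappa$. The $i$th row sum of $A^s$ is at least $(1-\eps)d_i$, so $\kappa(A^s)\le\sum_jw_j\alpha_j/(1-\eps)$, as required. For a simple network, take $\bar\kappa=N/d$.

\medskip
\noindent\textbf{Part (ii).} Put $m=3d$ and $n_0=\lfloor\gamma\log m/(96\eps^2)\rfloor$. For large $d$, we have $1\le n_0\le m$.

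\emph{Step 1.} We show that there are $h_1,\dots,h_m\in\{\pm1\}^m$ with two properties:
\begin{enumerate}
\item[(a)] $|\sum_jh_{ij}|\le\eps m/8$ for every $i$;
\item[(b)] $\max_ih_i^\top v\ge3\eps/2$ for every probability vector $v$ with at most $n_0$ nonzero entries.
\end{enumerate}
Draw all signs independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2m\exp(-\eps^2m/128)$. This tends to zero because $\eps^2m\ge d^{2\gamma}$.

By the volume bound applied to each support, the set of vectors in (b) contains an $(\eps/2)$-net in $\ell_1$ of cardinality at most $m^{n_0}(1+4/\eps)^{n_0}\le m^{2n_0}$. For a net point $v$, Lemma \ref{lem:anti} gives $P(h_i^\top v\ge2\eps)\ge e^{-3}m^{-\gamma}$. If every net point has such an index $i$, then (b) holds. Hence (b) fails with probability at most
\[
\exp\big(2n_0\log m-e^{-3}m^{1-\gamma}\big).
\]
This also tends to zero, since $2n_0\log m\le m^{1-2\gamma}(\log m)^2$. Both limits are uniform in $\eps$, so the vectors exist for $d\ge d_\gamma$.

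\emph{Step 2.} Build a bipartite graph on $9d$ nodes. It has $m$ \emph{anchors} $j$ and $2m$ further nodes $(i,\pm)$, and $(i,s)$ is joined to $j$ when $h_{ij}$ has sign $s$. Take $\lfloor N/(9d)\rfloor-1\ge N/(27d)$ disjoint copies. Make the remaining nodes, of which there are at least $9d$, into a clique. Join one node of this clique to all anchors. The resulting network is connected, and every anchor has degree $m+1$. By (a), the degree of $(i,s)$ lies within a factor $1\pm\eps/8$ of $m/2$. The minimum degree is therefore at least $d$.

\emph{Step 3.} Let $w$ satisfy the first condition in \eqref{eq:faithful}, and fix one copy. Let $W_{i,s}$ be the total weight of the anchors adjacent to $(i,s)$. The diagonal entry of $Q_w$ at $(i,s)$ is $W_{i,s}\,m/(m+1)$, and that of $Q$ is the degree of $(i,s)$ times $m/(m+1)$. Hence $W_{i,+}$ and $W_{i,-}$ both lie within a factor $1\pm5\eps/4$ of $m/2$. Normalize the weights of the anchors in this copy to a probability vector $v$. Then, for all $i$,
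\[
h_i^\top v=\frac{W_{i,+}-W_{i,-}}{W_{i,+}+W_{i,-}}\le\frac{5\eps}{4}.
\]
By (b), at least $n_0+1\ge\gamma\log d/(96\eps^2)$ anchors of the copy have positive weight. Summing over the copies proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:vec}}

By \eqref{eq:H}, $\mu_k(A)$ and $\mu_k(A^s)$ are, for $k\le N$, the min--max values of the quotients $f^\top Qf/f^\top Df$ and $f^\top Q_wf/f^\top D_wf$. For $k>N$, both equal one. This gives \eqref{eq:values}.

For the second claim we may assume $\eps\le g/4$, since otherwise the bound exceeds $2$. Let $V$ complete $U$ to an orthonormal eigenbasis of $H$, and put
\begin{align*}
G&=D^{-1/2}V,&\Lambda&=\diag(\mu_{K+1},\dots,\mu_N),\\
F&=D_w^{-1/2}\widehat U,&\widehat\Lambda&=\diag\{\mu_1(A^s),\dots,\mu_K(A^s)\}.
\end{align*}
Then $QG=DG\Lambda$ and $Q_wF=D_wF\widehat\Lambda$. For $Z=G^\top DF$, it follows that
\begin{equation}\label{eq:sylvester}
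Z=\Lambda^{-1}Z\widehat\Lambda+\Lambda^{-1}G^\top(Q-Q_w)F+\Lambda^{-1}G^\top(D_w-D)F\widehat\Lambda .
\end{equation}
Let $\theta=\mu_K(A^s)/\mu_{K+1}$. By \eqref{eq:values},
\[
1-\theta\ge\frac{g-2\eps}{1-\eps}\ge\frac{g}{2(1-\eps)} .
\]
Faithfulness implies $|x^\top(Q-Q_w)y|\le\eps\|Q^{1/2}x\|\,\|Q^{1/2}y\|$, and likewise for $D$. Moreover,
\begin{align*}
\|Q^{1/2}G\Lambda^{-1}\|^2&=1/\mu_{K+1},&\|Q^{1/2}F\|^2&\le\mu_K(A^s)/(1-\eps),\\
\|D^{1/2}G\|^2&=1,&\|D^{1/2}F\|^2&\le1/(1-\eps).
\end{align*}
Taking norms in \eqref{eq:sylvester} gives $(1-\theta)\|Z\|\le\eps(\sqrt\theta+\theta)/\sqrt{1-\eps}$. Hence $\|Z\|\le4\eps/g$.

Now $Z=V^\top D^{1/2}D_w^{-1/2}\widehat U$ and $\|D^{1/2}D_w^{-1/2}-I\|\le\eps$, so $\|V^\top\widehat U\|\le5\eps/g$. This norm is the sine of the largest principal angle $\vartheta$ between the two subspaces. Let $\mathcal O$ be an orthogonal polar factor of $U^\top\widehat U$. Then
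\[
\|\widehat U-U\mathcal O\|^2=2(1-\cos\vartheta)\le2\sin^2\vartheta\le50\eps^2/g^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:random}}

\textbf{Part (i).} Here $L$ is symmetric and $H=I-L^2$. The vector $D^{-1/2}\zeta$ has covariance $H$, and $D^{1/2}y$ equals $H^+D^{-1/2}\zeta$ plus an element of $\ker H$. Also, $D^{1/2}f=LD^{1/2}y$. The kernel of $H$ is invariant under $L$ and is annihilated by every $H_j$, so the choice of solution does not affect $f^\top Q_jf$. We may thus take
\[
D^{1/2}f\sim\mathcal N\{0,(I-H)H^+\}.
\]

The Gaussian quadratic form $X=f^\top Q_jf\ge0$ has mean $\beta_j$ and second moment at most $3\beta_j^2$. Therefore $Ee^{-sX}\le\exp(-s\beta_j+3s^2\beta_j^2/2)$ for $s\ge0$. If $\beta_j>0$, Markov's inequality with $s=1/(6\beta_j)$ gives
\[
P(\widehat\beta_j<\beta_j/2)\le e^{-T/24}\le(2N)^{-2}.
\]
The same bound is trivial if $\beta_j=0$. Next, $f^\top Qf$ is distributed as $\sum_{k:\mu_k>0}\sigma_k^2z_k^2$, with independent standard normal $z_k$. Hence
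\[
E\exp(f^\top Qf/4)=\prod_{k:\,\mu_k>0}(1-\sigma_k^2/2)^{-1/2}\le e^{\kappa/2},
\]
and $P(\sum_j\widehat\beta_j>3\kappa)\le e^{-T\kappa/4}\le1/(4N)$. Thus, with probability at least $1-1/(2N)$, we have $t_*\le7\kappa$ and $t_j\ge\alpha_j+\beta_j$ for all $j$.

Condition on such scores. With $M_j$ as in \eqref{eq:blocks}, the matrix $\sum_jw_jM_j$ is a sum of $n_*$ independent terms and has mean $I$. By \eqref{eq:norms}, each term has norm at most $t_*/n_*$. By Lemma \ref{lem:chernoff}, faithfulness fails with probability at most $4N(3N)^{-2}\le1/(2N)$.

\medskip
\noindent\textbf{Part (ii).} Apply Lemma \ref{lem:chernoff} to the family $(N/n)M_j$, sampled without replacement, with $R=(N/n)\max_j(\alpha_j+\beta_j)$. The failure probability is again at most $4N(3N)^{-2}$. In a vertex-transitive network, the scores do not depend on $j$. Theorem \ref{thm:foster} then gives $\alpha_j+\beta_j\le2/d$. \qed

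\subsection{Proof of Theorem \ref{thm:multi}}

Put $\bar\kappa=2\kappa_*$ and $x=C_1\eps^{-2}\log(1/\eps)$. Choose an integer $J\ge0$ with $2^Jx\bar\kappa\ge N$. Set $x_t=2^{J-t}x$ and
\[
\eps_t=\big\{C_0\log(e+x_t)/x_{t+1}\big\}^{1/2},\qquad0\le t\le J .
\]
Since $\log(e+2^sx)\le(s+1)\log(e+x)$ for $s\ge0$,
\[
\sum_{t=0}^J\eps_t\le\Big\{\frac{2C_0\log(e+x)}{x}\Big\}^{1/2}\sum_{s\ge0}\Big(\frac{s+1}{2^s}\Big)^{1/2}\le\frac\eps5
\]
when the absolute constant $C_1$ is large enough. Consequently,
\begin{equation}\label{eq:product}
\prod_{t=0}^J\frac{1+\eps_t}{1-\eps_t}\le\exp\Big(\frac52\sum_t\eps_t\Big)\le1+\eps\le2 .
\end{equation}

Start from $A_0=A$. For $t=0,\dots,J$, apply Theorem \ref{thm:size}(i) to $A_t$ with parameters $\eps_t$ and $\bar\kappa$, and let $A_{t+1}=(A_t^s)^\top$. By faithfulness, all row and column sums remain positive. We check by induction that $\kappa(A_t)\le\bar\kappa$ and that $A_t$ has at most $\bar\kappa x_t$ rows.

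Rescaling the columns of a matrix does not change the ratios $A_{ij}/c_j$. Deleting columns can only reduce $\max_jA_{ij}/c_j$. Hence $\kappa\{(A_t^s)^\top\}\le\kappa(A_t^\top)$. Theorem \ref{thm:size}(i) gives $\kappa(A_t^s)\le\kappa(A_t)(1+\eps_t)/(1-\eps_t)$. By \eqref{eq:product}, both $\kappa(A_{t+1})$ and $\kappa(A_{t+1}^\top)$ are therefore at most $\bar\kappa$. The number of rows of $A_{t+1}$ is at most $C_0\bar\kappa\eps_t^{-2}\log(e+x_t)=\bar\kappa x_{t+1}$. This completes the induction.

The matrix $A_{J+1}$ has at most $\bar\kappa x/2$ rows and at most $\bar\kappa x$ columns. It, or its transpose, is a submatrix of $A$ with rescaled rows and columns, and we call that matrix $\widetilde A$. Transposition does not change the numbers $\mu_k$. Applying \eqref{eq:values} at each step and using \eqref{eq:product} proves the theorem. \qed

\section*{REFERENCES}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
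\item Basu, A., Kothari, P. K., Liu, Y. P., and Meka, R. (2025), ``Sparsifying sums of positive semidefinite matrices,'' arXiv preprint.
\item Batson, J., Spielman, D. A., and Srivastava, N. (2012), ``Twice-Ramanujan sparsifiers,'' \emph{SIAM Journal on Computing}, 41.
\item Bhatia, R. (1997), \emph{Matrix Analysis}, Springer.
\item Cohen, M. B., Nelson, J., and Woodruff, D. P. (2016), ``Optimal approximate matrix product in terms of stable rank,'' \emph{ICALP}.
\item de Carli Silva, M. K., Harvey, N. J. A., and Sato, C. M. (2016), ``Sparse sums of positive semidefinite matrices,'' \emph{ACM Transactions on Algorithms}, 12.
\item Deng, J., Huang, D., Ding, Y., Zhu, Y., Jing, B., and Zhang, B. (2021), ``Subsampling spectral clustering for stochastic block models in large-scale networks,'' arXiv:2110.13613.
\item Foster, R. M. (1949), ``The average impedance of an electrical network,'' in \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)}.
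\item Klein, P., and Young, N. E. (2015), ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' \emph{SIAM Journal on Computing}, 44.
\item Lee, Y. T., and Sun, H. (2018), ``Constructing linear-sized spectral sparsification in almost-linear time,'' \emph{SIAM Journal on Computing}, 47.
\item Li, H., and Schild, A. (2018), ``Spectral subspace sparsification,'' \emph{FOCS}.
\item Loukas, A. (2019), ``Graph reduction with spectral and cut guarantees,'' \emph{Journal of Machine Learning Research}, 20.
\item Montgomery-Smith, S. J. (1990), ``The distribution of Rademacher sums,'' \emph{Proceedings of the American Mathematical Society}, 109.
\item Nachmias, A., and Peres, Y. (2022), ``The local limit of uniform spanning trees,'' \emph{Probability Theory and Related Fields}, 182.
\item Nikiforov, V. (2009), ``Cut-norms and spectra of matrices,'' arXiv:0912.0336.
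\item Peng, R., and Spielman, D. A. (2014), ``An efficient parallel solver for SDD linear systems,'' \emph{STOC}.
\item Qing, H. (2026), ``A subsampled Davis--Kahan bound for large-scale eigenspace estimation,'' arXiv:2609.09211.
\item Rudelson, M., and Vershynin, R. (2007), ``Sampling from large matrices: an approach through geometric functional analysis,'' \emph{Journal of the ACM}, 54.
\item Shen, C., and Wu, H.-T. (2020), ``Scalability and robustness of spectral embedding: landmark diffusion is all you need,'' arXiv:2001.00801.
\item Spielman, D. A., and Srivastava, N. (2011), ``Graph sparsification by effective resistances,'' \emph{SIAM Journal on Computing}, 40.
\item Spielman, D. A., and Teng, S.-H. (2014), ``Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems,'' \emph{SIAM Journal on Matrix Analysis and Applications}, 35.
\item Tropp, J. A. (2011), ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Advances in Adaptive Data Analysis}, 3.
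\item Tropp, J. A. (2012), ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12.
\item von Luxburg, U., Radl, A., and Hein, M. (2014), ``Hitting and commute times in large random neighborhood graphs,'' \emph{Journal of Machine Learning Research}, 15.
\item Yun, S.-Y., Lelarge, M., and Proutiere, A. (2014), ``Streaming, memory limited algorithms for community detection,'' arXiv:1411.1279.
\end{list}

\end{document}
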